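# Sharp Age and Throughput Laws for Energy-Harvesting Slotted ALOHA With Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much freshness stored energy can buy in a random-access network without feedback. We consider $U$ devices with battery capacity $E$ and energy harvesting rate $\gamma$, which follow independent stationary policies with arbitrary memory and power control. The gateway performs ideal successive interference cancellation within each slot, with a fixed decoding threshold $\beta$. Let $P=\min\{E,\gamma U\}$ and $k=\lfloor 1/\beta\rfloor+1$. If $P\to\infty$ and updates are generated often enough, the minimum average age of information is asymptotic to $U/(C_{\rm A}(\ln P)^{k/(k+1)})$. The maximum throughput of statistically identical devices is asymptotic to $C_{\rm T}(\ln P)^{k/(k+1)}$. Thus, the age grows sublinearly in $U$, and the exponent of $\ln P$ jumps through $1/2,2/3,3/4,\dots$ as the rate decreases. We characterize both constants for every $\beta$ and give them in closed form for $\beta>1$. Finally, for a slot with Poisson traffic and a class of finite-blocklength decoders, we show that the throughput exponent is $1/2$ at every rate.

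## I. Introduction

An energy-harvesting sensor can spend its energy on many weak transmissions or on a few strong ones. On a collision channel, strong transmissions are of little use, because they collide as often as weak ones. The situation changes if the gateway performs successive interference cancellation (SIC). Packets with sufficiently different energies can then share a slot, and a large battery lets a device choose among many energies.

Ngo, Durisi, Munari, Lázaro, and Graell i Amat [1] analyzed the age of information (AoI) in this setting. They numerically optimized battery-dependent policies for batteries of up to ten energy units. Without capture, the performance soon saturated as the battery grew. With SIC it continued to improve, and the best policies mixed high and moderate transmit energies.

These observations raise a basic question: what is the best freshness that batteries, power control, and SIC can deliver without coordination? We answer it to first order for large batteries and many devices, under an ideal threshold decoder.

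### A. Related Works

*1) AoI in Random-Access Networks:* On the collision channel, the optimized average AoI of slotted ALOHA is asymptotically $eU$ [2]. Age-aware protocols with feedback reduce the constant [3], [4]. Without feedback, Fan *et al.* [5] proposed a deterministic waiting period followed by random access. Zhu *et al.* [6] showed that the optimum within a general class of backoff protocols is about $2.156U$. All these laws are linear in $U$. Our protocol uses the timing rule of [5], and we analyze it through inter-transmission times as in [6].

*2) AoI With Energy Harvesting:* Sources that update over an erasure channel are studied in [7], [8]. In particular, without feedback, periodic updates with success probability $p$ give an AoI of $1/p-1/2$ periods [7]. This factor will reappear below. For many devices with SIC, policies are designed numerically in [1], and by mean-field control under energy budgets in [9].

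*3) Random Access With Power Diversity:* Randomizing the transmit power to promote capture is a classical idea [10]. With SIC, Xu *et al.* [11] showed that discrete power distributions are optimal for two users. Work on NOMA-ALOHA usually fixes a ladder of levels with ratio $1+\beta$ [12], [13]. The closest result to ours is due to Choi [14]. For a given ladder, he derived a throughput lower bound that grows as the square root of the number of levels. We are not aware of an earlier matching converse over all power distributions, or of a corresponding law for the AoI.

### B. Contribution

Our results are as follows.

- For a slot with Poisson traffic and peak energy $P$, we find the asymptotically maximal throughput over all energy distributions, for every threshold $\beta$ (Theorem 1). It is of order $(\ln P)^{k/(k+1)}$, whereas assigned energies give order $\ln P$.
- For the network, we find the minimum average AoI, including its leading constant, when $P=\min\{E,\gamma U\}\to\infty$ and updates are frequent enough (Theorem 2). The converse covers all independent stationary policies, which may differ across devices and have unlimited memory.
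- The usual ladder is not optimal for $\beta\ge1$. It loses a constant factor in throughput for $\beta>1$ and an unbounded factor for $\beta=1$. For $\beta>1$, we also obtain a nonasymptotic bound on the Poisson throughput (Theorem 3).
- With the finite-blocklength error formula used in [1], the maximal throughput of a Poisson slot is $\Theta(\sqrt{\ln P})$ at every fixed rate (Theorem 4).

### C. Paper Outline and Notation

Section II defines the model. Section III treats one slot, and Section IV treats the network. Section V specializes to $\beta\ge1$, Section VI discusses the results, and Section VII concludes. The appendix comments on the model and contains the longer proofs.

We write $f\sim g$ if $f/g\to1$. Implicit constants may depend on $\beta$, on the noise level, and on auxiliary parameters that are held fixed. Throughout,
$$k=\lfloor 1/\beta\rfloor+1,\qquad \rho=\frac{k}{k+1},\qquad L=\ln P,$$
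so that $k-1\le1/\beta<k$.

## II. System Model

We use the traffic and energy model of [1]. There are $U$ slot-synchronous devices. In each slot, each device independently obtains a new update with probability $\alpha$. It may send this update only in that slot.

### A. Energy Harvesting

In slot $t$, device $i$ harvests $\Gamma_i(t)\in\{0,1\}$ energy units. These variables are independent with mean $\gamma$, and independent of the updates. The device spends an integer number $X_i(t)\le B_i(t-1)$ of units, where $X_i(t)=0$ means silence. Its battery evolves as
$$B_i(t)=\min\{E,\;B_i(t-1)-X_i(t)+\Gamma_i(t)\}.$$

### B. Medium Access Protocol

A *policy* lets each device choose $X_i(t)$ from its own history and private randomness. We require the devices' processes to be mutually independent and stationary. This expresses the absence of feedback and of a common slot numbering. A policy is *symmetric* if all devices' processes have the same law.

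The class includes the protocols of [1] in steady state, backoff protocols, and device-specific periodic sequences with independent uniform offsets. Stationarity implies
$$X_i(t)\le E,\qquad \mathbb E[X_i(t)]\le\gamma. \tag{1}$$

### C. Decoding With Capture

Let $N_0>0$ be the noise energy in a slot. The gateway decodes and cancels packets from strongest to weakest, as long as the signal-to-interference-plus-noise ratio (SINR) is at least $\beta>0$. For the real Gaussian channel of [1] at rate $R$, the large-blocklength threshold is $\beta=2^{2R}-1$.

Formally, let the packets in a slot have energies $y_1,\dots,y_n$. Packet $j$ is *clear* if
$$y_j\ge\beta\Big(N_0+\sum_{l\ne j:\;y_l\le y_j}y_l\Big).$$
Packet $i$ is *decoded* if every packet $j$ with $y_j\ge y_i$ is clear. We use two properties repeatedly.

- **(D1)** Deleting packets never prevents a remaining packet from being decoded.
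- **(D2)** A decoded packet has energy at least $\beta N_0$. At most $1+e^w/\beta$ packets with energies in an interval $[y,e^wy]$ are decoded.

The last claim holds because the strongest packet in the interval must be clear.

### D. Age of Information

The AoI of a device grows linearly and is reset to $1$ at the end of each slot in which the device delivers an update. Its stationary average is
$$\bar\Delta_i=\frac12+\sum_{n\ge0}\mathbb P[\text{device }i\text{ delivers nothing in }n\text{ given consecutive slots}]. \tag{2}$$
Let $\bar\Delta^*$ be the infimum of $U^{-1}\sum_i\bar\Delta_i$ over all policies. Let $T^*$ be the supremum, over symmetric policies, of the expected number of packets decoded per slot. Symmetry is needed for $T^*$ because, otherwise, a few devices could occupy the channel permanently with assigned energies.

## III. Analysis of a Slot With Poisson Traffic

### A. The Conflict Constant

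For log-energies $x_1,\dots,x_m$, define
$$F(x_1,\dots,x_m)=\frac{\sum_i e^{x_i}}{\max_i e^{x_i}}-1 .$$
The packets *conflict* if $F>1/\beta$. In that case the strongest of them is not clear, whatever else the slot contains. Since $F\le m-1$, a conflict needs at least $k+1$ packets.

The least conflict probability in a log-energy window of width $w$ is measured by
$$q(w)=\inf_\nu\frac{\mathbb P[F(\Xi_0,\dots,\Xi_k)>1/\beta]}{(k+1)!}.$$
Here, the $\Xi_i$ are independent with law $\nu$, and $\nu$ ranges over probability measures on $[0,w]$.

**Lemma 1 (Conflict constant).** *The limit $\kappa=\lim_{w\to\infty}w^kq(w)$ exists and equals $\sup_{w>0} w^kq(w)$. Moreover,*
$$0<\frac{(\ln k\beta)^k}{(k+1)!}\le\kappa\le\frac{V}{k!}<\infty,$$
*where $V$ is the volume of $\{d\in[0,\infty)^k:\sum_ie^{-d_i}>1/\beta\}$. If $\beta>1$, then $\kappa=\frac12\ln\beta$.*

*Proof.* If $w<\ln k\beta$, any $k+1$ points of $[0,w]$ conflict, so $q(w)=1/(k+1)!$.

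Put $m(w)=q(w)^{-1/k}$. Split $[0,w+w']$ into two intervals, and count only tuples that lie in one of them. By Hölder's inequality,
$$q(w+w')\ge\min_{0\le u\le1}\big\{u^{k+1}q(w)+(1-u)^{k+1}q(w')\big\}\ge\big(m(w)+m(w')\big)^{-k}.$$
Thus, $m$ is finite, nondecreasing, and subadditive. Fekete's lemma gives $m(w)/w\to\inf_wm(w)/w$. This proves the first claim, and letting $w\uparrow\ln k\beta$ gives the lower bound.

The uniform law gives $w^kq(w)\le V/k!$. For $k=1$, we have $V=\ln\beta$. For $k\ge2$, let $d$ be the largest coordinate of a point of the set. Since $1/\beta\ge k-1$, every other coordinate satisfies $1-e^{-d_i}<e^{-d}$. If $d\ge1$, this implies $d_i\le2e^{-d}$. Hence, $V\le1+k\int_1^\infty(2e^{-d})^{k-1}\,{\rm d}d<\infty$.

Finally, let $\beta>1$, and take $\nu$ uniform on the multiples of $\ln\beta$ in $[0,w]$. Only equal points conflict, so $q(w)\le(\ln\beta)/(2w)$. This matches the lower bound. ∎

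### B. The Single-Slot Law

Let the energies in a slot form a Poisson process with finite intensity measure $\mu$. Let $p_\mu(y)$ be the probability that an additional packet of energy $y$ is decoded. Define
$$\varphi_{\rm T}(p)=p,\qquad\varphi_{\rm A}(p)=\frac{2p}{2-p}.$$
For $\varphi\in\{\varphi_{\rm T},\varphi_{\rm A}\}$, define
$$\Phi(\mu)=\int\varphi(p_\mu(y))\,\mu({\rm d}y),\qquad\Phi^*(P)=\sup_{\mu\text{ on }(0,P]}\Phi(\mu),$$
$$I=\int_0^1\varphi(p)^{k+1}\frac{{\rm d}p}{p},\qquad C=\Big(\frac I\kappa\Big)^{1/(k+1)}.$$
A subscript T or A indicates the choice of $\varphi$. For example, $C_{\rm T}=((k+1)\kappa)^{-1/(k+1)}$.

By the Mecke formula [15, Ch. 4], $\Phi_{\rm T}(\mu)$ is the throughput of the slot. The functional $\Phi_{\rm A}$ will govern the AoI.

**Theorem 1 (Single-slot law).** *Fix $\beta$, $N_0$, and $\varphi\in\{\varphi_{\rm T},\varphi_{\rm A}\}$. As $P\to\infty$,*
$$\Phi^*(P)\sim C\,(\ln P)^{\rho}.$$
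*Moreover, for each $\varepsilon>0$ there is $p_0>0$ with the following property. For all large $P$, some $\mu$ supported on the integers in $[1,P]$ satisfies $\Phi(\mu)\ge(1-\varepsilon)C(\ln P)^\rho$ and $p_\mu\ge p_0$ on its support.*

The proof is in Appendix B. The exponent has a simple explanation. With $\lambda$ packets per unit of log-energy, conflicts occur at a rate of order $\lambda^{k+1}$, and one conflict blocks every weaker packet. Decoding through a range of length $L$ therefore requires $\lambda^{k+1}L=O(1)$, which leaves $\lambda L=O(L^\rho)$ packets.

## IV. AoI Analysis

### A. The Optimal AoI and Throughput

**Theorem 2 (Network law).** *Fix $\beta$ and $N_0$. Let $U\to\infty$, and allow $\alpha$, $\gamma$, and $E$ to depend on $U$. Assume that*
$$P=\min\{E,\gamma U\}\to\infty,\qquad\frac{\alpha U}{(\ln P)^\rho}\to\infty .$$
*Then*
$$\bar\Delta^*\sim\frac{U}{C_{\rm A}(\ln P)^{\rho}},\qquad T^*\sim C_{\rm T}(\ln P)^{\rho}.$$
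*Symmetric policies approach the optimal AoI. Policies that depend only on the battery level, as in [1], approach the optimal throughput.*

The proof is in Appendix C. In the protocol that approaches $\bar\Delta^*$, each device draws a transmit energy $b$ once and keeps it. After each attempt, it sleeps for a time proportional to $\varphi_{\rm A}(p_\mu(b))$, and then waits a short random time. Weak packets fail more often, so their senders transmit more often. All devices then have the same AoI to first order.

### B. Two Lemmas for the Network Analysis

The first lemma connects the network to Poisson traffic.

**Lemma 2 (Poisson approximation).** *Consider independent devices, where device $j$ transmits in any given slot with probability $r_j$. Fix $n$ slots. For each nonzero vector $z$, let $N_z$ count the devices whose energies in these slots equal $z$. Then $(N_z)$ is within total variation distance $n^2\sum_jr_j^2$ of a family of independent Poisson variables with the same means.*

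*Proof.* This is Le Cam's coupling [16]. Device $j$ has a nonzero vector with some probability $\theta_j\le nr_j$. Replace this Bernoulli count by a Poisson count with mean $\theta_j$, and draw that many independent copies of the vector, conditioned on being nonzero. The two constructions can be coupled to differ with probability at most $\theta_j^2$. ∎

In the Poisson family, the packets in each slot form a Poisson process. Different slots may still be dependent.

The second lemma shows that $\varphi_{\rm A}$ limits the AoI, however a device varies its timing and energy.

**Lemma 3 (Age inequality).** *Let $(v_t)$ be stationary with values in $[\theta,1]$, where $\theta>0$. Then*
$$\sum_{n\ge0}\mathbb E\Big[\prod_{t=1}^n(1-v_t)\Big]\ge\frac1{\mathbb E[\varphi_{\rm A}(v_0)]}.$$

*Proof.* The left side equals $\mathbb E[z_0]$, where $z_t=\sum_{n\ge0}\prod_{l=1}^n(1-v_{t-l})$. This process is bounded and stationary, and $z_{t+1}=1+(1-v_t)z_t$. Equating first and second moments gives
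$$\mathbb E[v_0z_0]=1,\qquad\mathbb E[v_0(2-v_0)z_0^2]=2\mathbb E[z_0]-1.$$
By the Cauchy–Schwarz inequality, $1\le(2\mathbb E[z_0]-1)\,\mathbb E[v_0/(2-v_0)]\le\mathbb E[z_0]\,\mathbb E[\varphi_{\rm A}(v_0)]$. ∎

## V. The Case $\beta\ge1$

For $\beta>1$, we have $k=1$, $\kappa=\frac12\ln\beta$, $I_{\rm T}=\frac12$, and $I_{\rm A}=4(1-\ln2)$. Under its assumptions, Theorem 2 becomes
$$T^*\sim\sqrt{\log_\beta P},\qquad\bar\Delta^*\sim\frac{U}{\sqrt{8(1-\ln2)\log_\beta P}}\approx\frac{0.638\,U}{\sqrt{\log_\beta P}}. \tag{3}$$
For Poisson traffic, the throughput converse also holds without asymptotics.

**Theorem 3 (Finite energy range).** *If $\beta\ge1$ and $\mu$ is supported on $K$ energies, then $\Phi_{\rm T}(\mu)\le\sqrt K$. If $\beta>1$, then $\Phi_{\rm T}^*(P)\le\sqrt{\log_\beta(P/N_0)}$ for every $P\ge N_0$.*

*Proof.* In the first case, let each energy be a cell. In the second, use the cells $[\beta^jN_0,\beta^{j+1}N_0)$ for $1\le j\le K=\lfloor\log_\beta(P/N_0)\rfloor$. If a cell holds two or more packets, its strongest packet is not clear. A decoded packet is therefore alone in its cell, and every higher cell holds at most one packet.

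Let $V_j$ be the largest expected number of such packets with $j$ cells, so that $V_0=0$. Optimizing the load $a$ of the top cell gives
$$V_j=\max_{a\ge0}e^{-a}\big(a+(1+a)V_{j-1}\big)=(1+V_{j-1})e^{-1/(1+V_{j-1})}.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $V_j^2\le V_{j-1}^2+1$. ∎

The usual ladder has $\log_{1+\beta}P+O(1)$ levels below $P$. For $\beta>1$, it therefore achieves asymptotically at most a fraction $\sqrt{\ln\beta/\ln(1+\beta)}$ of the optimal throughput. This fraction is $0.80$ at the rate $R=0.8$ used in [1]. For $\beta=1$, the ladder achieves $O(L^{1/2})$, while the optimum is $\Theta(L^{2/3})$.

## VI. Discussions

### A. Impact of Battery Capacity and Energy Harvesting Rate

The two energy parameters enter Theorem 2 only through $\min\{E,\gamma U\}$. A battery is therefore useful up to the energy that the *whole network* harvests in one slot. Further capacity brings no first-order gain. For fixed $\alpha$ and $\gamma$, and $E=\lceil U^c\rceil$ with $0<c\le1$, we obtain $\bar\Delta^*\sim U/(C_{\rm A}(c\ln U)^\rho)$.

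### B. Impact of the Transmission Rate

The exponent is a step function of the rate.

| Threshold | Rate $R$ (bit per channel use) | Exponent $\rho$ |
|---|---|---|
| $\beta>1$ | $R>1/2$ | $1/2$ |
| $1/2<\beta\le1$ | $\frac12\log_2\frac32<R\le\frac12$ | $2/3$ |
| $1/3<\beta\le1/2$ | $\frac12\log_2\frac43<R\le\frac12\log_2\frac32$ | $3/4$ |

If a scheduler assigns the energies $\beta N_0(1+\beta)^j$, $j\ge0$, then $\log_{1+\beta}P+O(1)$ packets are decoded in one slot. The throughput ratio between scheduling and Poisson access thus grows as $L^{1/(k+1)}$. On the collision channel, this ratio is only $e$.

### C. Impact of Finite Blocklength

Suppose now that decoding proceeds from strongest to weakest and stops at the first failure. Given the packets and the earlier successes, an attempt at SINR $s$ fails with a probability $\epsilon$ that may depend on all remaining packets. Assume that there are constants $s_0>1$, $\epsilon_0>0$, $c\in(0,1]$, and $c_1$ such that
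$$\epsilon\ge\epsilon_0\ \text{ whenever }s\le s_0,\qquad\epsilon\le c_1s^{-c}\ \text{ always}. \tag{4}$$

The formula in [1] is $\epsilon=Q\big(\sqrt{N/V'}\,(\frac12\log_2(1+s)-R)\big)$, where $N$ is the blocklength. Its dispersion satisfies $s/(1+s)^2\le V'/\log_2^2e\le1/2$. Hence, (4) holds with $s_0=2$ for all fixed $N$ and $R>0$.

**Theorem 4 (Finite blocklength).** *Under (4), the maximal throughput of a Poisson slot with energies in $(0,P]$ is $\Theta(\sqrt{\ln P})$ as $P\to\infty$.*

The proof is in Appendix D. At finite blocklength, two packets of similar energy already cause a failure with positive probability. The exponents above $1/2$ therefore describe the regime in which the blocklength grows first.

## VII. Conclusions

We found the first-order limits on AoI and throughput for energy-harvesting random access with independent stationary policies and ideal intra-slot SIC. When $\min\{E,\gamma U\}$ grows and updates are frequent enough, the optimal AoI is sublinear in the number of devices. The gain is a fractional power of $\ln\min\{E,\gamma U\}$, with an exponent set by the smallest number of packets that can block the decoder. Two questions remain open: a closed form for $\kappa$ when $\beta\le1$, and the sharp AoI law at finite blocklength.

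## Appendix

### A. On the System Model

*1) Updates:* The converse in Theorem 2 uses only independence, stationarity, and (1). It also applies if updates are buffered or generated at will, since the AoI is then still at least the right side of (2).

*2) Receiver:* We assume perfect cancellation, no fading, and no cancellation across slots. Repetition protocols with inter-slot SIC and joint decoders are not covered.

*3) Asymptotics:* Theorems 1 and 2 are limits in $\ln P$. We do not claim that they are numerically accurate for the small batteries simulated in [1].

### B. Proof of Theorem 1

Put $g(h)=\varphi(e^{-h})^{k+1}$. This function is decreasing, with $g(0)\le2^{k+1}$ and $\int_0^\infty g=I$. Also, $\varphi(p)\le2p$ and $0\le\varphi'\le4$.

*1) Converse:* Fix $w>0$ and $\varepsilon\in(0,1)$. Cover $[\beta N_0,P]$ by $n=L/w+O(1)$ blocks $(Pe^{-jw},Pe^{-(j-1)w}]$, numbered from the top. Let $a_j$ be the $\mu$-mass of block $j$.

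Call a block *jammed* if it contains $k+1$ conflicting packets. Define
$$h_j=-\ln\mathbb P[\text{block }j\text{ is not jammed}],\qquad H_j=h_1+\dots+h_j.$$
A jammed block prevents all decoding in lower blocks, and the blocks are independent. Hence, $p_\mu\le e^{-H_{j-1}}$ on block $j$.

If $a_j\le\varepsilon$, consider the events that block $j$ has exactly $k+1$ packets and that it is empty. They give
$$e^{-\varepsilon}q(w)a_j^{k+1}\le h_j\le a_j\le\varepsilon. \tag{5}$$

If $a_j>\varepsilon$, thinning the block to mass $\varepsilon$ gives $h_j\ge h_*:=e^{-\varepsilon}q(w)\varepsilon^{k+1}$. By (D2) and the Mecke formula, such a block contributes at most $2(1+e^w/\beta)e^{-H_{j-1}}$ to $\Phi(\mu)$. Each such block raises $H_j$ by at least $h_*$. Their total contribution is therefore $O(1)$, uniformly in $\mu$.

Let $\sum'$ denote a sum over the blocks with $a_j\le\varepsilon$. By (5),
$${\sum}'h_jg(H_{j-1})\le{\sum}'h_jg(H_j)+\varepsilon{\sum}'\big(g(H_{j-1})-g(H_j)\big)\le I+2^{k+1}\varepsilon .$$
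Hölder's inequality and (5) now give
$${\sum}'a_j\varphi(e^{-H_{j-1}})\le n^\rho\Big({\sum}'a_j^{k+1}g(H_{j-1})\Big)^{\frac1{k+1}}\le n^\rho\Big(\frac{e^\varepsilon(I+2^{k+1}\varepsilon)}{q(w)}\Big)^{\frac1{k+1}}.$$
Divide by $L^\rho$ and let $P\to\infty$, then $\varepsilon\to0$, and then $w\to\infty$. By Lemma 1, $\limsup\Phi^*(P)/L^\rho\le C$.

*2) Creating a Decoding Margin:* A distribution that nearly attains $q(w)$ may have atoms on the boundary of the conflict set. Noise could then cause many extra failures, particularly when $1/\beta$ is an integer. The next lemma removes this difficulty by a small dilation and a random perturbation.

**Lemma 4 (Margin).** *Fix $\delta\in(0,1)$. Let $m\le k+1$ and $F(x_1,\dots,x_m)\le1/\beta$. Put $x_i'=(1+\delta)x_i+\eta\Theta_i$, where the $\Theta_i$ are independent and uniform on $[0,1]$. As $\eta\to0$, uniformly in $x$,*
$$\mathbb P[F(x')>1/\beta-\eta^{1+\delta}]=O(\eta^\delta).$$

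*Proof.* First let $m\le k$. We claim that, for all $0<\xi<\min\{1/2,1/\beta\}$,
$$\mathbb P[F(x')>1/\beta-\xi]\le4\xi/\eta. \tag{6}$$
For $m=1$, the event is empty. For $m\ge2$, it implies $F(x')>m-1-\xi$. Then $e^{x_i'}/\max_le^{x_l'}>1-\xi$ for every $i$, so $|x_1'-x_2'|<2\xi$. This proves (6), and hence the lemma for $m\le k$.

Now let $m=k+1$ and $d=\max_ix_i-\min_ix_i$. Since $ke^{-d}\le F(x)\le1/\beta$, we have $d\ge\ln k\beta>0$. The dilation increases no term of $F$. It reduces the term of the lowest point by at least $c_\delta e^{-d}$, where $c_\delta=1-(k\beta)^{-\delta}>0$. The perturbation multiplies $F+1$ by at most $e^\eta$. Therefore,
$$F(x')\le1/\beta-c_\delta e^{-d}+2(k+1)\eta .$$
If $c_\delta e^{-d}\ge(2k+3)\eta$, the event in the lemma is empty.

Otherwise, $e^{-d}=O(\eta)$. The lowest point then contributes at most $e^{\eta-(1+\delta)d}=O(\eta^{1+\delta})$ to $F(x')$. Delete it, and apply (6) to the other $k$ points with $\xi=O(\eta^{1+\delta})$. ∎

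*3) Achievability:* Fix $H>0$ and $\delta\in(0,1)$. Set
$$w=(\ln L)^2,\quad\eta=L^{-2/\delta},\quad\xi=\eta^{1+\delta},\quad D=\ln(L^2/\xi),\quad w'=(1+\delta)w+1 .$$
Note that $D=o(w)$. By Lemma 1, there is a law $\nu$ on $[0,w]$ whose conflict probability, divided by $(k+1)!$, is at most $(1+\delta)\kappa w^{-k}$. Let $\nu'$ be the law of $(1+\delta)\Xi+\eta\Theta$, where $\Xi$ has law $\nu$ and $\Theta$ is an independent uniform variable on $[0,1]$.

In the log-energy interval $[D,L-D]$, place $n\sim L/((1+\delta)w)$ blocks of width $w'$, separated by gaps of width $D$. Number them from the top. Let $I_H=\int_0^Hg$, and choose $0=H_0<\dots<H_n=H$ so that $\int_{H_{j-1}}^{H_j}g=I_H/n$. Then $h_j:=H_j-H_{j-1}=\Theta(w/L)$, uniformly in $j$. In block $j$, put a translate of $\nu'$ with total mass
$$a_j=\Big(\frac{h_jw^k}{(1+\delta)\kappa}\Big)^{\frac1{k+1}}=\Theta\big(wL^{-1/(k+1)}\big).$$
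Let $\mu$ be the image of this measure under $x\mapsto\lceil e^x\rceil$. It is supported on integers in $[1,P]$ and has total mass $O(L^\rho)$.

Call a block *bad* if some subset of its points, before rounding, has $F>1/\beta-\xi$. The block has $k+2$ or more points with probability at most $a_j^{k+2}$. A union bound over the subsets of at most $k+1$ points, together with Lemma 4, gives
$$\mathbb P[\text{block }j\text{ is bad}]\le a_j^{k+2}+a_j^{k+1}(1+\delta)\kappa w^{-k}+O(L^{-2})=(1+o(1))h_j .$$

Add a test packet in block $j$. Consider the event that blocks $1,\dots,j-1$ are not bad, that block $j$ contains no other packet, and that the slot contains at most $L$ packets. By independence of the blocks and Markov's inequality, this event has probability at least $e^{-H_{j-1}}-o(1)$, uniformly in $j$.

We claim that the test packet is decoded on this event. Take any packet in blocks $1,\dots,j$, and let $x$ be its log-energy before rounding. Packets with equal rounded energies are all clear or all not clear, so we may assume that $x$ is the largest log-energy among them. The interferers of the packet then all have log-energy at most $x$. Rounding multiplies each energy by at most $1+e^{-D}$. The interference plus noise, divided by $e^x$, is thus at most
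$$(1+e^{-D})\big(1/\beta-\xi+Le^{-D}\big)+N_0e^{-D}=1/\beta-\xi+O(\xi/L)\le1/\beta .$$
All these packets are therefore clear, which proves the claim.

It follows that $p_\mu\ge e^{-H}/2$ on the support of $\mu$ for large $P$. Using $h_jg(H_{j-1})\ge I_H/n$, we obtain
$$\Phi(\mu)\ge(1-o(1))\sum_ja_j\varphi(e^{-H_{j-1}})\ge\frac{1-o(1)}{1+\delta}\Big(\frac{I_H}\kappa\Big)^{\frac1{k+1}}L^\rho .$$
Taking $H$ large and $\delta$ small completes the proof. ∎

### C. Proof of Theorem 2

Since $\gamma\le1$, we have $L\le\ln U$.

*1) Reduction to Sparse Traffic:* Fix a policy, and let $r(b)=\sum_i\mathbb P[X_i(0)=b]$. By (D2), at most $M=O(L)$ packets of energy at most $P$ are decoded in a slot, where we take $M\ge1$.

Let $b^*$ be the largest integer $b\in[1,P]$ with $\sum_{b\le b'\le P}r(b')>2M$, and let $b^*=0$ if there is none. Call a packet *regular* if its energy lies in $(b^*,P]$. Regular packets have total rate at most $2M$. The other packets are rarely decoded, for two reasons.

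- By (1), packets of energy above $P$ have total rate at most $1$.
- If a packet of energy at most $b^*$ is decoded, so are all packets with energies in $[b^*,P]$. There are then at most $M$ of the latter. Their number is a sum of independent Bernoulli variables with mean above $2M$. By Chebyshev's inequality, this event has probability at most $2/M$. Hence, on average, at most $2$ packets of energy at most $b^*$ are decoded per slot.

If $s_i$ is the rate at which device $i$ delivers irregular packets, we conclude that
$$\sum_is_i\le3. \tag{7}$$

Let $\mu_i(b)=\mathbb P[X_i(0)=b]$ for regular energies $b$, and let $r_i$ be the total mass of $\mu_i$. Put $J=\{i:r_i\le U^{-9/10}\}$ and $\mu=\sum_{i\in J}\mu_i$. Then
$$U-|J|\le2MU^{9/10}=o(U),\qquad\sum_{j\in J}r_j^2\le2MU^{-9/10}. \tag{8}$$
The *reduced system* keeps only the regular packets of the devices in $J$. By (D1), any such packet decoded in the original system is also decoded in the reduced one. Moreover,
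$$p_{\mu-\mu_i}(b)\le p_\mu(b)+r_i, \tag{9}$$
because a Poisson process with intensity $\mu_i$ is empty with probability at least $1-r_i$.

*2) Converse for the Throughput:* Under a symmetric policy, $r_i\le2M/U$, so $J$ contains all devices for large $U$. By Lemma 2 with one slot, (8), and (9), a regular packet of energy $b$ is decoded with probability at most $p_\mu(b)+O(MU^{-9/10})$. With (7), this gives $T^*\le\Phi_{\rm T}^*(P)+3+o(1)$. Theorem 1 yields the required upper bound.

*3) Converse for the AoI:* Fix $i\in J$ and a window of $n\le U$ slots. Condition on the process $X_i$. Suppose that it sends $N$ regular packets in the window, with energies $b_1,\dots,b_N$. Apply Lemma 2 to these $N$ slots and to the other devices of the reduced system.

By (D1), the failure of each of the $N$ packets is an increasing event of the independent Poisson counts. Harris' inequality [17], [15, Ch. 20] states that increasing events of independent variables are positively correlated. In the Poisson family, all $N$ packets therefore fail with probability at least $\prod_l(1-p_{\mu-\mu_i}(b_l))$. By (8), (9), and $\min\{1,x^2\}\le x$,
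$$\mathbb P[\text{all }N\text{ packets fail}\mid X_i]\ge\prod_{l=1}^N(1-p_\mu(b_l))-N\Big(r_i+\sqrt{2MU^{-9/10}}\Big).$$
Since $\mathbb E[N]\le U^{1/10}$ and $M=O(\ln U)$, the last term has expectation $O(U^{-1/3})$.

Set $u_t=p_\mu(X_i(t))$ if device $i$ sends a regular packet in slot $t$, and $u_t=0$ otherwise. A union bound for the irregular deliveries gives
$$\mathbb P[\text{device }i\text{ delivers nothing in slots }1,\dots,n]\ge\mathbb E\Big[\prod_{t=1}^n(1-u_t)\Big]-O(U^{-1/3})-ns_i. \tag{10}$$

Write $\Phi^*=\Phi_{\rm A}^*(P)$, which tends to infinity and is $O(\ln U)$. Fix $\varepsilon\in(0,1)$, and set
$$\theta=\varepsilon\Phi^*/U,\qquad W=\lceil2\theta^{-1}\ln(1/\varepsilon)\rceil,\qquad v_t=1-(1-\theta)(1-u_t).$$
Then $W=O(U/\Phi^*)$, so $W\le U$ for large $U$.

Let $\phi_i=\mathbb E[\varphi_{\rm A}(u_0)]$. These numbers satisfy $\sum_{i\in J}\phi_i=\Phi_{\rm A}(\mu)\le\Phi^*$. Since $u_t\le v_t\le u_t+\theta$ and $\varphi_{\rm A}'\le4$, Lemma 3 gives
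$$\sum_{n<W}\mathbb E\Big[\prod_{t=1}^n(1-u_t)\Big]\ge\frac1{\phi_i+4\theta}-\frac{(1-\theta)^W}\theta\ge\frac1{\phi_i+4\theta}-\frac{\varepsilon U}{\Phi^*}.$$
Insert this bound and (10) into (2), and sum over $i\in J$. By (7) and the convexity of $1/x$,
$$\frac1U\sum_i\bar\Delta_i\ge\frac{|J|^2}{U(1+4\varepsilon)\Phi^*}-\frac{\varepsilon U}{\Phi^*}-O(WU^{-1/3})-\frac{3W^2}U .$$
The last two terms are $o(U/\Phi^*)$, and all estimates are uniform in the policy. Let $U\to\infty$ and then $\varepsilon\to0$. With Theorem 1, we obtain $\bar\Delta^*\ge(1-o(1))U/(C_{\rm A}L^\rho)$.

*4) Achievability for the AoI:* Let $P'=P/L^2$, so that $\ln P'\sim L$. Fix $\varepsilon\in(0,1)$, and take $\mu$ and $p_0$ from Theorem 1 with $\varphi=\varphi_{\rm A}$ and peak energy $P'$. Write $\Phi=\Phi_{\rm A}(\mu)=\Theta(L^\rho)$. The total mass of $\mu$ is $G\le\Phi/\varphi_{\rm A}(p_0)$.

Fix a large constant $K$, and put
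$$f(b)=\frac{\mu(b)\varphi_{\rm A}(p_\mu(b))}\Phi,\qquad\tau_b=\frac{U\varphi_{\rm A}(p_\mu(b))}\Phi,\qquad\lambda=\frac{K\Phi}U .$$
By assumption, $\lambda\le\alpha$ for large $U$. Each device draws an energy $b$ from $f$ once, and then repeats the following cycle in steady state.

1. Sleep for $\lceil\tau_b\rceil$ slots.
2. In each subsequent slot with a new update, make an *attempt* with probability $\lambda/\alpha$. The first attempt ends the cycle.
3. At the attempt, transmit with energy $b$ if at least $b$ units arrived during the sleep. In that case, call the attempt *funded*. Otherwise, remain silent.

A funded attempt is feasible because $b\le E$. The mean harvest during a sleep is at least $\gamma\tau_b=\Omega(P/L^\rho)$, which exceeds $P'$ by an unbounded factor. By Chebyshev's inequality, an attempt is funded with probability $1-o(1)$. The funding events are independent across cycles and independent of the attempt times.

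The cycle length has mean $\tau_b'=\lceil\tau_b\rceil+1/\lambda$ and variance at most $\lambda^{-2}$. The expected number of attempts of energy $b$ in a slot is $Uf(b)/\tau_b'\le\mu(b)$.

Tag a device with energy $b$, write $p=p_\mu(b)$, and condition on its attempt times. Let $f_n$ be the conditional probability that its last $n$ attempts before slot $0$ all fail. By (D1), we may bound $f_n$ from above by treating all attempts of the other devices as transmissions. We use two bounds.

*First bound.* Given the past, every other device attempts with probability at most $\lambda$. A lone packet of energy $b$ is decoded because $p>0$. Therefore,
$$f_n\le(1-\psi)^n,\qquad\psi=\tfrac12(1-\lambda)^U\ge\tfrac12e^{-2K\Phi}=U^{-o(1)}.$$
The last step uses $\Phi=O((\ln U)^\rho)$ and $\rho<1$.

*Second bound.* Another device attempts in a given slot with probability at most $G/U$. It attempts in two given slots with probability at most $\lambda G/U$. Apply Lemma 2 to the $n$ attempt slots. In the Poisson family, the vectors with two or more nonzero entries have total mean at most $n^2G\lambda$. The remaining vectors produce independent Poisson processes in the $n$ slots, each with intensity at most $\mu$. By (D1),
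$$f_n\le\big(1-(1-o(1))p\big)^n+n^2(G^2/U+G\lambda).$$
The last term is $n^2U^{-1+o(1)}$.

Use the second bound for $n\le U^{1/4}$ and the first for larger $n$. We obtain deterministic bounds $\bar f_n\ge f_n$ with $\sum_{n\ge1}\bar f_n\le1/p-1+o(1)$, uniformly in $b$.

At the start of slot $0$, the AoI is the time since the last attempt, plus one earlier cycle for each consecutive failure. By renewal theory, the first term has mean at most $\tau_b'/2+1/(2\lambda)+1/2$. Each earlier cycle has mean $\tau_b'$. Averaging over the slot adds $1/2$. The average AoI of the tagged device is therefore at most
$$\tau_b'\Big(\frac1p-\frac12+o(1)\Big)+\frac1{2\lambda}+1\le\frac U\Phi\big(1+O(1/K)+o(1)\big).$$
Here, we used $1/p-1/2=1/\varphi_{\rm A}(p)$ and $p\ge p_0$. The constant in $O(1/K)$ depends only on $p_0$. Let $U\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$. This matches the converse.

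*5) Achievability for the Throughput:* Take $\mu$ from Theorem 1 with $\varphi=\varphi_{\rm T}$ and peak energy $P'$. Its mass is $G=O(L^\rho)$. A device transmits only with a full battery. When it then has a new update, it uses energy $b$ with probability $\mu(b)/(\alpha U)$. These probabilities sum to $G/(\alpha U)=o(1)$.

Let $\nu_E$ be the stationary probability of a full battery. Every unit harvested by a nonfull battery is stored, so energy balance gives $\gamma(1-\nu_E)\le GP'/U$. Hence, $1-\nu_E\le G/L^2=o(1)$.

The traffic intensity is $\nu_E\mu$. By Lemma 2 and (D1), a packet of energy $b$ is decoded with probability at least $p_\mu(b)-G^2/U$. The throughput is thus at least $\nu_E(\Phi_{\rm T}(\mu)-G^3/U)$. Letting $U\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 4

*1) Converse:* Every attempt on a packet of energy at most $N_0$ has SINR at most $1$. These packets contribute at most $1/\epsilon_0$ to the throughput.

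Partition $(N_0,P]$ into $K=O(L)$ cells whose endpoints have ratio at most $s_0$, numbered from the top. Let cell $j$ contain $n_j$ packets, with mean $a_j$, and put $m_j=\min\{a_j,1\}$. In each cell, every attempt except the last has SINR at most $s_0$.

Condition on the packets. The decoder reaches cell $j$ with probability at most $\prod_{i<j}(1-\epsilon_0\mathbb 1\{n_i\ge2\})$. Once there, it decodes on average at most $(1+1/\epsilon_0)\mathbb 1\{n_j\ge1\}$ packets of that cell.

The $n_j$ are independent, with $\mathbb P[n_j\ge1]\le m_j$ and $\mathbb P[n_j\ge2]\ge m_j^2/(2e)$. Put $c_2=\epsilon_0/(2e)$ and $R_j=\prod_{i<j}(1-c_2m_i^2)$. The cells contribute at most $(1+1/\epsilon_0)\sum_jm_jR_j$ to the throughput. Since $R_j\le1$ and $c_2m_j^2R_j=R_j-R_{j+1}$,
$$\sum_jm_jR_j\le\Big(K\sum_jm_j^2R_j\Big)^{1/2}\le\sqrt{K/c_2}=O(\sqrt L).$$

*2) Achievability:* Let the log-energies have constant intensity $\delta/\sqrt L$ on $[L/2,L]$. We combine a union bound, (4), the subadditivity of $u\mapsto u^c$, and the Mecke formula. The probability that some attempt fails is at most
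$$c_1\frac{\delta\sqrt L}2\Big(N_0^ce^{-cL/2}+\frac\delta{c\sqrt L}\Big)=\frac{c_1\delta^2}{2c}+o(1).$$
For a small fixed $\delta$ and large $L$, this is below $1/4$. The slot contains at least $\delta\sqrt L/4$ packets with probability $1-o(1)$. Hence, the throughput is at least $\delta\sqrt L/8$ for large $L$. ∎
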